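\documentclass{article}

\usepackage{amsfonts,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\qed}{\hfill$\Box$\\}
\newcommand{\proof}{~\\ \noindent {\bf Proof: }}
\newcommand{\step}[1]{\medskip\noindent{\em #1}}
\newcommand{\tV}{\tilde{V}}
\newcommand{\1}{{\bf 1}}
\newcommand{\dd}{\,\text{\rm d}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\E}{{\sf E}}
\newcommand{\Per}{\operatorname{Per}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\def\P{{\sf P}}

\begin{document}

\title{A dimension threshold for joint annealing\\ of the quantum diffusion network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The quantum diffusion network seeks the minimum of an objective $V$ on
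$[-1,1]^n$ by diffusing at temperature $T$ in the potential
$V-\Gamma\tV$. Previously, the condition $\Gamma=\mbox{o}(T)$ was given
for its convergence to the ground states under sufficiently slow
logarithmic cooling \cite{kesidis09}. In this note, it is shown that, when
$\Gamma$ is not assumed monotone, this condition suffices for all
$V,\tV\in C^2$ if and only if $n\leq 3$. In every dimension,
$\Gamma=\mbox{o}(T^{(n-1)/2})$ suffices, even with feedback from the state.
For $n\geq4$, this exponent is optimal among feedback schedules. For
$n\geq 4$ and $1<a<(n+1)/4$, there is also a $C^2$ objective for which a
deterministic schedule $0\leq\Gamma\leq T^a$, with linear $\tV$, carries
the network to the global {\em maximum} along a sequence of times.
\end{abstract}

\section{Introduction}

A function $V$ with many local minima on the cube $[-1,1]^n$ can be
minimized by slowly cooling Wong's diffusion network
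\cite{wong,kesidis95}. In the quantum version of \cite{kesidis09}, an
auxiliary term $\Gamma(t)\tV$ is subtracted from $V$. Theorem 4.1 of that
paper states that if $\Gamma=\mbox{o}(T)$, and the logarithmic cooling is
slow enough, then
\begin{equation}\label{claimed}
\P(x_t\in S)\leq K^*\mu_t(S)^{1/2}\quad\mbox{for all $S$ and $t$},
\end{equation}
where $\mu_t$ is the Gibbs distribution of $V$. Convergence to the ground
states follows. The condition is natural, since it makes the ratio of the
Gibbs densities of $V-\Gamma\tV$ and $V$ tend uniformly to one. The
argument given there, however, also needs control of the derivative of
$\Gamma/T$ relative to an exponentially small spectral gap.

In this note, we ask what the size of $\Gamma$ alone can guarantee for
$V,\tV\in C^2$. We prove that $\Gamma=\mbox{o}(T^{(n-1)/2})$ ensures
convergence however $\Gamma$ oscillates. This covers $\Gamma=\mbox{o}(T)$
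when $n\leq3$. For $n\geq4$, we construct objectives on which an
oscillating schedule, polynomially smaller than $T$, repeatedly lifts the
network from the global minimum to the global maximum. The inequality
(\ref{claimed}) can fail as soon as $n\geq2$. Theorem 4.1 of
\cite{kesidis09} is stated without monotonicity, and in that form it is
false. If the monotonicity assumed in its preceding section is meant to
carry over, our examples show that this assumption cannot be dropped.

The best cooling constant for unperturbed diffusions is classical
\cite{hks}. Annealing with time-dependent energies was studied in
\cite{frigerio,delmoral}. Gradient biases that decay as a power of time,
hence exponentially in $1/T$, are allowed in \cite{gelfand}. The large
deviation theory of \cite{fw} is insensitive to vanishing drifts, but its
long-time results assume finitely many classes of limit sets. We assume
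nothing about the critical set of $V$.

Our Theorem \ref{stable} is a continuum analogue of O'Cinneide's entrywise
perturbation bound for finite chains \cite{ocinneide}, and is proved by the
level-set method of Talenti \cite{talenti}. The examples combine two known
phenomena. One is Whitney's function that is not constant on an arc of
critical points \cite{whitney}. The other is the pumping of a reversible
chain by oscillating rates \cite{rahav}. The closest rigorous examples of
the latter that we know are in \cite[Section 4.2]{sz} and
\cite[Remark 1.10, Proposition 1.13]{dhz}, where the rates on a path graph
may be prescribed freely. Here they must all come from one fixed $C^2$
objective and one scalar schedule, and this is how the dimension enters.

\section{Specification of the machine}

The network of \cite{kesidis09} is
\begin{eqnarray*}
\dd u_t &=& -\nabla[V-\Gamma(t)\tV](x_t)\dd t
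+\mbox{diag}\Big(\sqrt{2wT(t)/(1-(x^i_t)^2)}\Big)\dd W_t,\\
x^i_t &=& \tanh(u^i_t/w),
\end{eqnarray*}
where $w>0$, $W$ is $n$-dimensional Brownian motion, and
$V,\tV\in C^2([-1,1]^n)$. The initial law is arbitrary. With
$M:=\max V-\min V$, we assume throughout that
\begin{equation}\label{cooling}
T(t)=T(0)/\log_2(2+t),\qquad c_0:=T(0)\ln2>M .
\end{equation}
This includes the range $T(0)>2M$ of \cite{kesidis09}. The letters $c,C$
denote positive constants that may change from line to line.

Put $\beta=1/T$, $\Lambda=\Gamma/T$ and $A=\mbox{diag}(1-(x^i)^2)$, and
write $|v|_A^2=v'Av$. In all proofs, time is measured by the clock
$\int_0^tT(s)\dd s/w$. By It\^o's rule, the generator of $x$ is then
\[
f\mapsto \dv(A\nabla f)+(\Lambda\nabla\tV-\beta\nabla V)'A\nabla f .
\]
In this clock, for large $t$,
\begin{equation}\label{clock}
t=e^{(c_0+o(1))\beta(t)},\qquad 0<\dot\beta(t)\leq C/t .
\end{equation}

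The boundary of the cube can be removed. Let $\cM=(S^2)^n$ with normalized
volume, and regard $x^i$ as the height on the $i$th sphere. Volume projects
to normalized Lebesgue measure. For functions of $x$, the Laplacian of
$\cM$ is $\dv(A\nabla f)$ and the length of the gradient is $|\nabla f|_A$.
After adding longitudes driven by independent noises, the network becomes
a Brownian motion on $\cM$, with generator $\Delta$, plus the drift
$\Lambda\nabla\tV-\beta\nabla V$. A function or vector field on $\cM$ is
called {\em symmetric} if rotations in longitude preserve it.

If the drift is bounded by $K$ on a time interval of length $v$, then
Girsanov's theorem and the Cauchy--Schwarz inequality give
\begin{equation}\label{girsanov}
(\E F)^2\leq e^{K^2v}\E_0F^2,\qquad (\E_0F)^2\leq e^{K^2v}\E F^2 .
\end{equation}
Here $F$ is a functional of the path on that interval, $\E_0$ refers to
zero drift, and both expectations are conditional on the past.

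\section{Stability of the Gibbs invariant}

In this section and the next we work on $\cM$. Fix $\beta\geq1$, and let
$\mu\propto e^{-\beta V}$ be the Gibbs distribution. For a vector field $b$,
write
\[
\cL_b=\Delta+(b-\beta\nabla V)\cdot\nabla .
\]
We will bound the effect of $b$ on the invariant distribution without using
the spectral gap. Let $\Per_\nu(E)$ denote the perimeter of $E$ in the
interior of the domain of $\nu$, weighted by the density of $\nu$.

\begin{lemma}\label{iso}
Let $\nu$ be a product of $n$ log-concave probability densities, each
positive on an open interval of length $\delta$ and zero elsewhere. There is
a function $I:(0,1)\to(0,\infty)$ such that $\Per_\nu(E)\geq I(\nu(E))$
whenever $0<\nu(E)<1$, and
\[
\int_0^1\frac{\dd m}{I(m)}\leq C\delta,
\]
where $C$ depends only on $n$.
\end{lemma}
\proof
Let $F_i$ be the distribution function of the $i$th factor, and put
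$J_i=F_i'\circ F_i^{-1}$. Then $\int_0^1\dd m/J_i=\delta$. By \cite{bobkov},
$J_i$ is concave, and a half-line has the least perimeter among subsets of
the line of given measure. So, in each factor, a set of measure $m$ has
perimeter at least
\[
J(m):=\min_i\min\{J_i(m),J_i(1-m)\}.
\]
The ratio $J(m)/m$ is nonincreasing, and $\int_0^1\dd m/J\leq2n\delta$.

Let $m=\nu(E)\leq1/2$ and $\theta=m^{1/(2n)}$. Let $E'$ consist of the points
of $E$ at which all $n$ coordinate lines meet $E$ in measure greater than
$\theta$. If $n=1$, then $E'$ is empty. Otherwise, each projection of $E'$
along a coordinate has measure at most $m/\theta$, and the Loomis--Whitney
inequality gives
\[
\nu(E')\leq(m/\theta)^{n/(n-1)}\leq2^{-1/(2n-2)}m .
\]
Hence, in some coordinate direction, the sections of $E$ of measure at most
$\theta$ carry mass at least $cm$. Integrating their perimeters,
\[
\Per_\nu(E)\geq cmJ(\theta)/\theta=:I(m).
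\]
Since $\dd m/m=2n\dd\theta/\theta$, we get
$\int_0^{1/2}\dd m/I\leq C\int_0^1\dd\theta/J\leq C\delta$. For $m>1/2$, pass
to the complement and set $I(m)=I(1-m)$.
\qed

\begin{theorem}\label{stable}
Let $V\in C^2$, and let $b$ be a symmetric Borel vector field with
$|b|\leq\lambda$. There is a probability measure $\pi$ such that
$\int\cL_bu\dd\pi=0$ for all $u\in C^2(\cM)$ and
\[
\left|\log\frac{\dd\pi}{\dd\mu}\right|\leq C\lambda\beta^{(n-1)/2},
\]
where $C$ depends only on $n$ and $\|V\|_{C^2}$.
\end{theorem}
\proof
First let $b$ be smooth. The invariant distribution is unique and has the
form $e^\psi\mu$, where $\psi$ is symmetric and $C^2$. It satisfies
$\dv(e^\psi\mu(\nabla\psi-b))=0$. Testing this against functions of $\psi$
gives, for every continuous $k\geq0$,
\[
\int k(\psi)|\nabla\psi|^2\dd\mu=\int k(\psi)\,b\cdot\nabla\psi\dd\mu
\leq\lambda\int k(\psi)|\nabla\psi|\dd\mu .
\]
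By the Cauchy--Schwarz inequality,
$\int k(\psi)|\nabla\psi|\dd\mu\leq\lambda\int k(\psi)\dd\mu$. The co-area
formula then yields
\begin{equation}\label{level}
\Per_\mu\{\psi>\ell\}\leq-\lambda\frac{\dd}{\dd\ell}\mu\{\psi>\ell\}
\quad\mbox{for almost every }\ell .
\end{equation}

Use the coordinates $x^i=\cos\vartheta^i$, $\vartheta\in[0,\pi]^n$. In these
the metric is Euclidean and $\mu\propto e^{-\beta V}\prod_i\sin\vartheta^i$.
Divide $[0,\pi]^n$ into $N\leq C\beta^{n/2}$ equal closed cubes of side
$\delta\leq\beta^{-1/2}$. On each cube $Q$, the function $\beta V$ is within
$C$ of an affine function. So $\mu(\cdot|Q)$ is within a constant factor of
a product measure $\nu_Q$ to which Lemma \ref{iso} applies, with a function
$I_Q$. Put $m_Q(\ell)=\nu_Q\{\psi>\ell\}$.

Call $Q$ active at $\ell$ if $\min_Q\psi<\ell<\max_Q\psi$. For all but finitely
many $\ell$ in the range of $\psi$, some cube is active and the inactive cubes
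contribute nothing to the right side of (\ref{level}). Hence, for almost
every such $\ell$, the inequality (\ref{level}) also holds for the
restriction of $\mu$ to some active cube. For that cube,
$I_Q(m_Q(\ell))\leq-C\lambda m_Q'(\ell)$. Therefore
\[
1\leq C\lambda\sum_{Q\ \mathrm{active}}\frac{-m_Q'(\ell)}{I_Q(m_Q(\ell))}.
\]
Integrating over $\ell$ gives $\max\psi-\min\psi\leq C\lambda N\delta$. Since
$\int e^\psi\dd\mu=1$, the function $\psi$ vanishes somewhere, and the bound
follows.

For general $b$, take smooth symmetric fields bounded by $2\lambda$ that
converge to $b$ in $L^1$. Any weak-$*$ limit point of their invariant
densities has the required properties.
\qed

\section{Global minimization by joint annealing}

\begin{theorem}\label{positive}
Let $V,\tV\in C^2$ and assume (\ref{cooling}). Let $\Gamma$ be any
progressively measurable process with
\[
|\Gamma(t)|\leq\varepsilon(t)\,T(t)^{(n-1)/2},
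\]
where $\varepsilon$ is deterministic, bounded and tends to $0$. Then for each
$\theta>0$ there is $c>0$ such that
$\P(V(x_t)\geq\min V+\theta)=\mbox{O}(t^{-c})$.
\end{theorem}
\proof
Assume $\min V=0$ and fix $c_1\in(M,c_0)$. For large $t$, put
$\beta=\beta(t)$ and $L=e^{c_1\beta}$. By (\ref{clock}), the inverse temperature
varies by at most $e^{-c\beta}$ on $[t-L,t]$. On that interval, the drift
therefore differs from $-\beta\nabla V$ by at most a deterministic
$\lambda=o(\beta^{(3-n)/2})$. In particular, the drift is at most $C\beta$, and
the bound in Theorem \ref{stable} is $o(\beta)$.

We choose small constants $\kappa,\eta,\epsilon$, in this order, depending on
$\theta$ but not on $t$. Let $\chi$ be a smooth function of $V$ with
$\1_{\{V\leq\epsilon\}}\leq\chi\leq\1_{\{V\leq2\epsilon\}}$, and put
$Y_{s,v}=\exp(-\int_s^v\chi(x_r)\dd r)$. Write $\E_s$ for expectation
given the past at time $s$. We will use the identity
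\begin{equation}\label{renewal}
1=Y_{t-L,t}+\int_{t-L}^t\chi(x_s)Y_{s,t}\dd s .
\end{equation}

\step{Step 1: low states are soon discounted.}
By compactness, we can choose $\eta$ so that each point of $\{V\leq2\eta\}$ is
within distance $\kappa$ of a ground state. Put $\sigma=\kappa/\beta$. By the
Gaussian lower bound for the heat kernel of $\cM$, driftless motion from
such a point lies in $\{\chi=1\}$ at any given time in $[\sigma/2,\sigma]$ with
probability at least $e^{-C\kappa\beta}$, once $\beta$ is large. Here $C$ does
not depend on $\kappa,\eta,\epsilon$. By (\ref{girsanov}), the same holds for
the network with a larger $C$. Taking $\kappa$ small, we obtain
\begin{equation}\label{kill}
\E_sY_{s,s+\sigma}\leq1-e^{-\theta\beta/32}\quad\mbox{on }\{V(x_s)\leq2\eta\}
\end{equation}
for every stopping time $s\in[t-L,t-\sigma]$.

\step{Step 2: occupation times.}
For a symmetric Lipschitz function $f\geq0$, consider
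\begin{equation}\label{hjb}
\cL_0u+\lambda|\nabla u|-\chi u=-f .
\end{equation}
This has a symmetric $C^2$ solution, by Schaefer's fixed point theorem
applied to $u\mapsto(\chi-\cL_0)^{-1}(\lambda|\nabla u|+f)$ on symmetric
$C^{1,1/2}$ functions. Indeed, if the required a priori bound failed, then
normalization and elliptic estimates would give a nonzero solution of
$\cL_bu=\chi u$ with $b$ bounded. The strong maximum principle excludes this.

Equation (\ref{hjb}) reads $\cL_bu-\chi u=-f$ with
$b=\lambda\nabla u/|\nabla u|$, and $b=0$ where $\nabla u=0$. So $u\geq0$ by the
maximum principle. It\^o's rule gives, whatever the schedule,
\begin{equation}\label{occupation}
\E_s\int_s^tY_{s,v}f(x_v)\dd v\leq u(x_s),\qquad t-L\leq s\leq t .
\end{equation}
Let $\pi$ be given by Theorem \ref{stable} for this $b$. Its invariance,
applied to $u$ and $u^2$, gives
\begin{equation}\label{identities}
\int\chi u\dd\pi=\int f\dd\pi,\qquad
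\int(|\nabla u|^2+\chi u^2)\dd\pi=\int fu\dd\pi .
\end{equation}
We apply this twice. On balls of radius $1/\beta$, the rescaled equation has
bounded coefficients. So the local maximum principle and Harnack's
inequality \cite[Theorems 8.17 and 8.20]{gt} hold there with uniform
constants.

First take $f=1$. The density of $\pi$ is at least $e^{-(M+o(1))\beta}$. The
second identity in (\ref{identities}) and the Poincar\'e inequality of $\cM$
give $\|u\|_2^2\leq e^{(M+o(1))\beta}\max u$. The local maximum principle gives
$\max u\leq C(\beta^n\|u\|_2+1)$. Hence $\max u\leq e^{(M+o(1))\beta}$. Since
$Y_{s,v}$ is nonincreasing in $v$, (\ref{occupation}) yields
\begin{equation}\label{forget}
\E Y_{t-L,t}\leq L^{-1}\max u\leq e^{-c\beta}.
\end{equation}

Next take $\1_{\{V\geq2h\}}\leq f\leq\1_{\{V\geq h\}}$, where $h=\eta$ or
$h=\theta/4$. Then $\int f\dd\pi\leq e^{-(h-o(1))\beta}$. A point $x$ with
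$\chi(x)>0$ is within distance $\rho$ of a ground state, where $\rho>0$ can be
taken to tend to $0$ with $\epsilon$. For small $\epsilon$, the function $f$
vanishes within $3\rho$ of that ground state. A chain of Harnack
inequalities gives $u\geq e^{-C\rho\beta}u(x)$ on a ball of fixed small radius
about it. On this ball $\chi=1$, and the ball has $\pi$-measure at least
$e^{-2\epsilon\beta}$. The first identity in (\ref{identities}) now gives
$u(x)\leq e^{-h\beta/2}$ if $\epsilon$ is small enough. Thus
\begin{equation}\label{high}
\E_s\int_s^tY_{s,v}\1_{\{V(x_v)\geq2h\}}\dd v\leq e^{-h\beta/2}
\quad\mbox{on }\{\chi(x_s)>0\}.
\end{equation}

\step{Step 3: conclusion.}
On $\{\chi(x_s)>0\}$ we bound
$P_s:=\E_s[Y_{s,t}\1_{\{V(x_t)\geq\theta\}}]$ in two ways. Let $F$ be a smooth
function of $V$ with $\1_{\{V\geq\theta\}}\leq F\leq\1_{\{V\geq\theta/2\}}$. Then
$F(x_s)=0$, and the generator applied to $F$ is at most
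$C\beta\1_{\{V\geq\theta/2\}}$. It\^o's rule and (\ref{high}) with $h=\theta/4$
give
\begin{equation}\label{short}
P_s\leq C\beta e^{-\theta\beta/8}.
\end{equation}

Now let $\ell=t-s$. If the path spends half of $[s,t]$ in $\{V\geq2\eta\}$, then
$Y_{s,t}\leq(2/\ell)\int_s^tY_{s,v}\1_{\{V(x_v)\geq2\eta\}}\dd v$. Otherwise,
successive visits to $\{V\leq2\eta\}$ start at least $\ell/2-1$ disjoint
intervals of length $\sigma\leq1$ inside $[s,t]$. So (\ref{high}) and
(\ref{kill}) give
\begin{equation}\label{long}
P_s\leq\frac2\ell e^{-\eta\beta/2}
+\exp\big(-(\ell/2-1)e^{-\theta\beta/32}\big).
\end{equation}
Multiply (\ref{renewal}) by $\1_{\{V(x_t)\geq\theta\}}$ and take expectations.
Use (\ref{forget}) for the first term, (\ref{short}) for
$\ell\leq e^{\theta\beta/16}$, and (\ref{long}) for larger $\ell$. Since
$\log L=c_1\beta$, the total is at most $e^{-c\beta}$, which is a negative
power of time in either clock.
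\qed

\section{Global maximization by joint annealing}

From now on we work on the cube, write $x=(y,z)$ with $y=x^1$, and take
\[
\tV(x)=y .
\]
So $\Gamma$ is simply an external input to one neuron.

\begin{theorem}\label{negative}
In each case below there is $V\in C^2([-1,1]^n)$, with $\min V=0$ and
$\max V=1$ attained only in the interior, that has the following property.
For every cooling schedule (\ref{cooling}), there are a quantum schedule with
$0\leq\Gamma\leq T^a$ and deterministic times $t_j'\to\infty$ for which the
stated conclusion holds from every initial law.
\begin{enumerate}
\item[(i)] If $n\geq4$ and $1<a<(n+1)/4$, then $\Gamma$ is deterministic and
$C^1$, and $V(x_{t_j'})\to1$ in probability.
\item[(ii)] If $n\geq4$ and $1<a<(n-1)/2$, then $\Gamma$ is a function of
$(t,x_t)$, and $V(x_{t_j'})\to1$ in probability.
\item[(iii)] If $n\geq2$ and $1<a<(n+3)/4$, then $\Gamma$ is deterministic and
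$C^1$, and there are sets $E_j$ with $\P(x_{t_j'}\in E_j)\to1$ and
$\mu_{t_j'}(E_j)\to0$. In particular, (\ref{claimed}) fails.
\end{enumerate}
\end{theorem}

The objective will contain one thin tube for each temperature in a sequence
tending to zero. Barriers divide the tube into chambers, and an oscillating
input biases each barrier forward by about $\Lambda^2$. A $C^2$ function can
confine the network to a tube of width about $\sqrt T$, so there is room for
about $T^{-(n-1)/2}$ chambers. Together they can raise the energy by about
$\Lambda^2T^{(3-n)/2}$. We now construct $V$, prove a transport lemma at fixed
temperature, and then prove the theorem.

\step{The ramp.}
In cases (i) and (ii), choose $p>2$ and a noninteger $d$ such that,
respectively,
\begin{equation}\label{exponents}
p(2a-1)<d<n-1\qquad\mbox{or}\qquad pa<d<n-1 .
\end{equation}
Assouad \cite[Section 4]{assouad} showed that for $1<d<m$ there is a curve
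$\gamma:[0,1]\to\mathbb{R}^m$ with
$|\gamma(s)-\gamma(s')|\asymp|s-s'|^{1/d}$. Take $m=n-1$ and place the curve in
$(-\frac14,\frac14)^{n-1}$. Prescribe at $\gamma(s)$ the value $s$ and zero
derivatives of orders $1,\dots,\lfloor d\rfloor$. Since
$|s-s'|\leq C|\gamma(s)-\gamma(s')|^d$, Whitney's extension theorem
\cite[Chapter VI, Theorem 4]{stein} extends these data to a function of
class $C^{\lfloor d\rfloor,d-\lfloor d\rfloor}$. Compose it with a smooth map
into $[0,1]$ that is $0$ below $1/3$ and $1$ above $2/3$. The result is a $C^2$
function $U(z)$ that vanishes near a small closed cube $Q$ centered at
$\gamma(0)$ and equals $1$ near $\gamma(1)$. By Taylor's theorem,
\[
|\nabla U(z)|\leq C\dist(z,\gamma)^{d-1}.
\]

In case (iii), choose $p>2$ with $2p(a-1)<n-1$, and put $d=p+1$. Let $U$ be
any smooth function into $[0,1]$ that vanishes near a small cube $Q$ centered
at $0$ and equals $1$ somewhere in $(-\frac14,\frac14)^{n-1}$. In all three
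cases, $p<d$.

\step{The scales.}
Starting from a sufficiently small $r_1>0$, define
\[
\delta_j=e^{-1/r_j},\quad r_{j+1}=\delta_j/8,\quad H_j=r_j^{-2},\quad
\beta_j=H_j\delta_j^{-p},\quad\lambda_j=\tfrac12\beta_j^{1-a}.
\]
We usually omit the index $j$, and all limits are as $j\to\infty$. A quantity
is {\em negligible} if it is $O(e^{-cH})$. Every fixed power of $1/\delta$ is
$e^{o(H)}$.

\step{The tube.}
We choose a self-avoiding nearest-neighbor path $z_0,\dots,z_k$ in
$\delta\mathbb{Z}^{n-1}$. In case (iii), take a Hamiltonian path through the
lattice points of $Q$. In the other cases, take a shortest path from $Q$ to
$\{U\geq1-3r\}$ among the lattice points within $C\delta$ of $\gamma$. Its first
vertex cuts a Hamiltonian path of $Q$ in two, and we prepend the longer part.
In every case, $k\leq\delta^{-n}$ and at least $c\delta^{1-n}$ vertices lie in $Q$.
Also,
\begin{equation}\label{flat}
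|\nabla U|\leq C\delta^{d-1}\mbox{ and }U\leq1-2r
\quad\mbox{within distance $\delta$ of the path.}
\end{equation}

Traverse the segment $[r,2r]\times\{z_i\}$ upward for even $i$ and downward for
odd $i$. Join consecutive segments by copies of one smooth planar U-turn,
scaled by $\delta$. This gives an embedded curve, with arclength $s$. Let
$\rho$ be a small fixed multiple of $\delta$. A parallel normal frame gives
coordinates $(s,\xi)$, $|\xi|<3\rho$, on a tube about the curve. The change of
coordinates and its inverse have first derivatives $O(1)$ and second
derivatives $O(1/\delta)$. The coordinates are Euclidean along the segments,
and the tube lies in $\{r/2<y<3r\}$.

Let $s_i$ be the point two thirds of the way along the $i$th segment, in the
direction of travel, and let $y_i$ be its height. Fix a smooth even function
$\varphi$ that is nonincreasing on $[0,\infty)$, equals $1$ on $[0,\frac12]$ and
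vanishes on $[1,\infty)$. The barriers and the wall are
\[
B=\sum_{i=1}^{k-1}\varphi\Big(\frac{s-s_i}{\delta}\Big),\qquad
G=\frac{|\xi|^2}{\rho^2}+\frac{\dist(s,[s_0,s_k])^4}{\rho^4}.
\]
Let $D$ be the part of the tube where both summands of $G$ are less than $2$.
Then $G+B<4$ on $D$, and $G\geq2$ on $\partial D$. The sections $s=s_i$,
$1\leq i\leq k-1$, cut $D$ into chambers $S_0,\dots,S_{k-1}$. Barrier $i$
separates $S_{i-1}$ from $S_i$.

\step{The objective.}
Fix smooth nondecreasing functions $\Theta$ and $\zeta$, with $\Theta(v)=v$ for
$v\leq4$, $\Theta(v)=5$ for $v\geq6$, $\zeta(v)=0$ for $v\leq\frac12$, and
$\zeta(v)=1$ for $v\geq1$. Reading $\Theta(G+B)$ as $5$ off the tube, put
\[
V_j=\delta^p\,\Theta(G+B)\,\zeta\Big(\frac{|y|}{\delta}\Big)
\zeta\Big(\frac{1-U}{2r}\Big).
\]
Let $\zeta_0$ be a smooth function into $[0,1]$ that has compact support in the
open cube and equals $1$ on $[-\frac12,\frac12]^n$. Define
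\[
V=\tfrac12+\zeta_0\cdot\Big(U+\sum_jV_j-\tfrac12\Big).
\]
Since $\|V_j\|_{C^2}\leq C\delta_j^{p-2}$, we have $V\in C^2$. If $j$ is the
first index with $V_j(x)>0$, then at $x$
\[
U+\sum_iV_i\leq1-r_j+5\sum_{i\geq j}\delta_i^p<1 .
\]
So $0\leq V\leq1$. Both values are attained on $\{y=0\}$, and neither is
attained on the boundary.

On the $j$th set $D$, the earlier $V_i$ vanish, because $y<3r_j<\delta_i/2$
there. The later ones equal $5\delta_i^p$, by (\ref{flat}). Hence
\begin{equation}\label{onD}
\beta V=H(G+B)+\beta U+\epsilon_j\quad\mbox{on }D,
\end{equation}
where the constants $\epsilon_j$ tend to $0$. By (\ref{flat}), $\beta U$ varies
by $o(1)$ on each chamber.

Let $D_0=\{G\leq1\}$. Outside $D_0\cup\{|y|\leq\delta\}$ we have $\beta V\geq H$.
So the integral of $e^{-\beta V}$ outside $D_0$ is $O(\delta)$. Inside $D_0$, the
segments over $Q$ contribute at least
$c\delta^{1-n}r(\delta/\sqrt H)^{n-1}=cr^n$. Thus the Gibbs distribution
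$\mu^{(j)}$ at inverse temperature $\beta_j$ satisfies
\begin{equation}\label{start}
\mu^{(j)}(D_0)\to1 .
\end{equation}

\step{The input.}
Put $\tau=e^{4H/5}$, and let $L\sim e^{3H/2}$ be an integer multiple of
$\pi\tau$. In cases (i) and (iii), set
\[
\Lambda(t)=\lambda\sin^2(t/\tau),\qquad\alpha=\lambda^2r^2 .
\]
In case (ii), set $\Lambda=\lambda\omega(x_t)$ and $\alpha=\lambda r$. Here
$\omega$ is a smooth function into $[0,1]$ which, on $D$, equals
$\varphi(12y/r-15)$ along the upward segments and $0$ elsewhere. It vanishes
near the barriers.

\begin{lemma}\label{transport}
Hold the inverse temperature at $\beta_j$, start the network from
$\mu^{(j)}(\cdot|D_0)$, and apply the input above. Let $E_j$ be the union of
the last $\lceil H/\alpha\rceil$ chambers. Then $\P(x_t\in E_j)=1-o(1)$ at
some deterministic time $t\in[0,L]$.
\end{lemma}
\proof
In cases (i) and (iii), put $\Phi_t=\Lambda(t)y$. In case (ii),
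$\lambda\omega\nabla y=\nabla\Phi$ on $D$, where $\Phi$ is a function of $s$ that
rises by $c\lambda r$ along each upward segment and is constant in between.
Extend it smoothly to the cube with $0\leq\Phi\leq k$. In every case, until
the exit time $\sigma$ from $D$, the network agrees with the diffusion
generated by
\[
\cL f=e^{\beta V-\Phi_t}\dv(e^{-\beta V+\Phi_t}A\nabla f).
\]
By Step 1 below, it is enough to study this diffusion. Let $m_t$ be its law,
and let $\av{\cdot}$ denote the time average over $[0,L]$. All estimates are
uniform in the chamber index.

\step{Step 1: the wall holds.}
On $D$ we have $\nabla B'A\nabla G=0$. Indeed, $A$ is diagonal, and wherever
$\nabla B\neq0$ it is vertical while $\nabla G$ is horizontal. Also,
$|\beta\nabla U|+|\nabla\Phi_t|\leq C/\delta$. So (\ref{onD}) gives
$\cL G=-H|\nabla G|_A^2+O(\delta^{-2})$. Where $G\geq0.1$ we have
$|\nabla G|_A\geq c/\delta$. Hence $f=e^{0.9HG}$ satisfies
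\[
\cL f=0.9Hf\big(-0.1H|\nabla G|_A^2+O(\delta^{-2})\big)
\leq CH\delta^{-2}e^{0.09H}.
\]
By It\^o's rule,
\[
\P(\sigma\leq L)\leq e^{-1.8H}\big(e^{0.9H}+CLH\delta^{-2}e^{0.09H}\big),
\]
which is negligible.

\step{Step 2: each chamber is near equilibrium.}
We use entropy production as in \cite{gpv}. Let
$\nu_t\propto e^{-\beta V+\Phi_t}$ be the instantaneous invariant
distribution, and let $\phi_t=m_t/\nu_t$. Since
$|\partial_t\log\nu_t|\leq2/\tau$,
\[
\frac{\dd}{\dd t}\int\log\phi_t\dd m_t
\leq-4\int|\nabla\sqrt{\phi_t}|_A^2\dd\nu_t+\frac2\tau .
\]
The initial relative entropy is at most $k+1$. So
$\av{\int|\nabla\sqrt{\phi_t}|_A^2\dd\nu_t}\leq1/\tau$.

In the coordinates $(s,\xi)$, the measure $\nu_t(\cdot|S_i)$ is within a
constant factor of a product. One factor is a unimodal density on an
interval of length less than $1$. Its Poincar\'e constant is at most $1$, as
one sees by integrating from the mode. The other is a Gaussian of variance
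less than $1$ restricted to a ball, whose Poincar\'e constant is also at most
$1$. So $\nu_t(\cdot|S_i)$ has a bounded Poincar\'e constant. Put
$p_i(t)=m_t(S_i)$. Applying the Poincar\'e inequality to $\sqrt{\phi_t}$ gives
\[
\big\|m_t|_{S_i}-p_i\nu_t(\cdot|S_i)\big\|_1
\leq C\Big(p_i\int_{S_i}|\nabla\sqrt{\phi_t}|_A^2\dd\nu_t\Big)^{1/2}.
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{local}
\Big\langle\sum_i\big\|m_t|_{S_i}-p_i\nu_t(\cdot|S_i)\big\|_1\Big\rangle
\leq C\tau^{-1/2}.
\end{equation}

\step{Step 3: balance across each barrier.}
For $1\leq i\leq k-1$, put $\varphi_i(s)=\varphi((s-s_i)/2\delta)$. Define
$q_i(t,s)$ on $D$ by
\[
\partial_sq_i=\kappa_i(t)\,\varphi_i\,\frac{e^{HB-\Phi_t}}{1-y^2},
\]
with $\kappa_i(t)$ chosen so that $q_i$ rises from $0$ to $1$. On the support of
$\varphi_i$ we have $\kappa_ie^{-\Phi_t}\asymp e^{-H}/\delta$. There the tube is
vertical, and $G$ and $U$ do not depend on $s$. Moreover, $B=0$ wherever
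$\varphi_i'\neq0$. Therefore
\[
\cL q_i=\kappa_ie^{-\Phi_t}\varphi_i',\qquad|\cL q_i|\leq Ce^{-H}\delta^{-2}.
\]
Put
\[
Z_i=\int_{S_i}e^{-\beta V+\Phi_t}\dd x,\qquad
K_i=\kappa_i\int_{D\cap\{s=s_i\}}e^{-HG-\beta U-\epsilon_j}\dd\xi .
\]
The mean of $\cL q_i$ under $\nu_t(\cdot|S_{i-1})$ is $K_i/Z_{i-1}$, and under
$\nu_t(\cdot|S_i)$ it is $-K_i/Z_i$. Both ratios are of order
$e^{-H}/(\delta r)$.

Let $e_i=|q_i-\1_{\{s\geq s_i\}}|$. Then
$e_i\leq Ce^{-H/2}+\1_{\{B>1/2\}}$, and $\nu_t(B>1/2\,|\,S_l)\leq Ce^{-H/2}$ for
every $l$. So (\ref{local}) gives $\av{\int_De_i\dd m_t}\leq C\tau^{-1/2}$.
Differentiating the normalized integral that defines $q_i$ gives
\[
|\partial_tq_i|\leq q_i(1-q_i)/\tau\leq e_i/\tau .
\]

Let $F_i(t)=\E q_i(t\wedge\sigma,x_{t\wedge\sigma})$, and set $F_0=1$ and
$F_k=0$. By It\^o's rule and (\ref{local}),
\begin{equation}\label{balance}
\Big\langle\Big|\dot F_i-\frac{K_i}{Z_{i-1}}p_{i-1}+\frac{K_i}{Z_i}p_i\Big|
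\Big\rangle
\leq C\tau^{-3/2}+Ce^{-H}\delta^{-2}\big(\tau^{-1/2}+\P(\sigma\leq L)\big).
\end{equation}
The right side is $e^{-H}$ times a negligible quantity.

The chamber masses change little during one period. Indeed,
$\av{|p_i-F_i+F_{i+1}|}$ is negligible by Step 1 and the bound on $e_i$, and
$\tau\langle|\dot F_i|\rangle$ is negligible by (\ref{balance}). So, for any
function $g$ of period $\pi\tau$, the difference $\av{gp_i}-\av g\av{p_i}$ is
$\max|g|$ times a negligible quantity. Apply this in (\ref{balance}), and use
$|\langle\dot F_i\rangle|\leq1/L$. We obtain
\begin{equation}\label{recursion}
\av{p_{i-1}}=R_i\av{p_i}+\mbox{negligible},\qquad
R_i:=\frac{\av{K_i/Z_i}}{\av{K_i/Z_{i-1}}}.
\end{equation}

\step{Step 4: the bias is forward.}
We claim that
\begin{equation}\label{bias}
\prod_{i=l+1}^mR_i\leq Ce^{-c\alpha(m-l)}\qquad(0\leq l<m\leq k-1).
\end{equation}
Note that $\beta|U(z_i)-U(z_{i-1})|=o(\alpha)$. In case (iii) the left side is
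zero. In the other cases it is at most $\delta^{d-p+o(1)}$, while $\alpha$ is
$\delta^{2p(a-1)+o(1)}$ or $\delta^{p(a-1)+o(1)}$, so (\ref{exponents}) applies.

In case (ii), the product in (\ref{bias}) is $Z_l/Z_m$. The claim follows
because $\Phi$ rises by $c\alpha$ over every two chambers.

In the other cases, regard $K_i$ and $Z_i$ as functions of
$\Lambda\in[0,\lambda]$. Then $(\log K_i)'=y_i+O(\delta)$, while $(\log Z_i)'$ is
the mean of $y$ in $S_i$. Outside a part of length $O(\delta)$, whose mass
tends to $0$, the mass of a chamber is uniform in $s$ up to a factor $1+o(1)$.
The chamber occupies the last third of one segment and the first two thirds
of the next. Hence $(\log Z_i)'=\bar y_i+o(r)$, where
\[
(y_i,\bar y_i)=\Big(\frac{30r}{18},\frac{31r}{18}\Big)\mbox{ for even }i,\qquad
(y_i,\bar y_i)=\Big(\frac{24r}{18},\frac{23r}{18}\Big)\mbox{ for odd }i .
\]
For both parities, $|y_i-\bar y_i|=r/18$ and $|y_i-\bar y_{i-1}|=7r/18$.

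The variance of $\Lambda$ over a period is $\lambda^2/8$. So, if a function $g$ on
$[0,\lambda]$ has $g'=v+o(r)$ for a constant $v$ with $|v|\leq r$, Taylor's
theorem gives
\[
\log\big\langle e^{g(\Lambda)}\big\rangle
=\av{g(\Lambda)}+\lambda^2v^2/16+o(\lambda^2r^2).
\]
Applying this to $g=\log(K_i/Z_i)$ and $g=\log(K_i/Z_{i-1})$, we find
\[
\log R_i=\av{\log Z_{i-1}}-\av{\log Z_i}-\Big(\frac1{108}+o(1)\Big)\alpha .
\]
The first two terms telescope, and
$\log(Z_l/Z_m)\leq C+\beta|U(z_m)-U(z_l)|$. This proves (\ref{bias}).

Finally, iterate (\ref{recursion}) backward from the last chamber. By
(\ref{bias}) and $k\leq\delta^{-n}$,
\[
\av{p_l}\leq Ce^{-c\alpha(k-1-l)}+\mbox{negligible}.
\]
So the chambers outside $E_j$ have negligible total mass on time average.
With Step 1, this proves the lemma.
\qed

\noindent{\bf Proof of Theorem \ref{negative}: }
For large $j$, define $t_j$ by $\beta(t_j)=\beta_j$. By (\ref{clock}),
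$t_j=e^{(c_0+o(1))\beta_j}$, whereas $L_j=e^{o(\beta_j)}$. For all sufficiently
large $j$, apply the $j$th input, shifted in time, on $[t_j,t_j+L_j]$. Let
$\Lambda=0$ at all other times. These windows are disjoint, and $\Lambda=0$ on
$[t_j/2-1,t_j)$. On the $j$th window, $\beta(t)-\beta_j\leq CL_j/t_j\to0$, so
$0\leq\Gamma\leq T^a$. In cases (i) and (iii), $\Gamma$ is $C^1$.

The network is close to equilibrium at time $t_j$. To see this, put
$N_t=\int m_t^2/\mu_t\dd x$, where $m_t$ is now the density of the actual
network. By (\ref{girsanov}) and the boundedness of the heat kernel of $\cM$ at
time $1$, we have $N_{t_j/2}\leq e^{C\beta_j^2}$. On $[t_j/2,t_j]$, the spectral
gap is at least $ce^{-\beta_j}$, by comparison with the uniform measure. The
usual computation \cite{hs,kesidis09} gives
\[
\dot N_t\leq-ce^{-\beta_j}(N_t-1)+CN_t/t_j .
\]
Since $c_0>M=1$, it follows that $N_{t_j}\to1$. By (\ref{start}), the law of
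$x_{t_j}$ is within $o(1)$ of $\mu^{(j)}(\cdot|D_0)$ in total variation.

By Girsanov's theorem, freezing the temperature during the window changes
the law of the path by a relative entropy of at most $CL_j^3/t_j^2\to0$. So
Lemma \ref{transport} provides times $t_j'\in[t_j,t_j+L_j]$ with
$\P(x_{t_j'}\in E_j)\to1$.

In cases (i) and (ii), we have $U(z_k)\geq1-3r$ and
$\beta\delta^d=o(\alpha)$. So on $E_j$,
\[
V\geq U\geq1-3r-C\lceil H/\alpha\rceil\delta^d\to1 .
\]
In case (iii), all chambers have comparable Gibbs mass. Hence
\[
\mu_{t_j'}(E_j)\leq C\lceil H/\alpha\rceil/k
\leq\delta^{\,n-1-2p(a-1)+o(1)}\to0 .
\]
\qed

Combining Theorem \ref{positive} with case (i):

\begin{corollary}
Assume (\ref{cooling}), or the stronger condition $T(0)>2M$. Then
$V(x_t)\to\min V$ in probability for all $V,\tV\in C^2([-1,1]^n)$ and all
deterministic $C^1$ schedules $\Gamma\geq0$ with $\Gamma=\mbox{o}(T)$ if and only
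if $n\leq3$.
\end{corollary}

\section{Discussion: Choices for the quantum schedule}

\subsection{Feedback and open-loop schedules}

For $n\geq4$, consider the infimum of the exponents $a$ for which
$0\leq\Gamma\leq T^a$ guarantees convergence for all $V,\tV\in C^2$. When
feedback is allowed, this infimum is exactly $(n-1)/2$. For deterministic
schedules it lies between $(n+1)/4$ and $(n-1)/2$, and we have not determined
it. The two constructions differ because feedback biases each barrier at first
order in $\Lambda$, while the periodic input does so only at second order. In
either setting, no single power of $T$ is safe in all dimensions.

\subsection{Scope of the examples}

The examples use schedules that are not monotone, and objectives with
structure at arbitrarily small scales. They say nothing about monotone
schedules or about Morse objectives. The failure occurs along a sequence of
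times: at the times $t_j$, the same network is close to its Gibbs
distribution. In case (i), it therefore alternates forever between the bottom
and the top of $V$, although its instantaneous invariant density is always
within a factor $1+O(T^{a-1})$ of the Gibbs density.

\end{document}
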